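\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,listings}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\RT}{\mathrm{RT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sopt}{s_{\mathrm{opt}}}
\newcommand{\spoly}{s_{\mathrm{poly}}}
\newcommand{\gain}{\mathrm{gain}}
\title{On Bike Spreading versus Real-Time Rebalancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a free-floating bike-sharing system, a customer who finds no bike nearby is lost, so operators relocate bikes with vans during the day. Costa and Silvestri proposed instead to drop batches of bikes on a few zones, called seeds, and to let the customers spread them. We determine how much can be lost by doing so.

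Our model has indivisible bikes and random, time-varying demand. We assume that demand is independent across time steps and that the destination probabilities of each zone are fixed. The objective is the number of rides, or any monotone function with diminishing returns of the rides leaving each zone.

Consider the best policy that starts from $k$ seeds and then, while watching the system, makes $r$ van trips of one batch each. We prove that, for every $\alpha\in(0,1)$, some $\lceil \alpha k+\frac{\alpha}{1-\alpha}r\rceil$ seeds, with repetitions allowed, achieve an $\alpha$ fraction of its expected value with no trips at all. With $\lceil k\ln\frac1{1-\alpha}+\frac{\alpha}{1-\alpha}r\rceil$ seeds, the same guarantee is reached in randomized polynomial time, up to an arbitrarily small additive error. Neither bound depends on the network or on the horizon. Both are asymptotically optimal on worst-case instances with Poisson customers and large batches, the second one unless $\mathrm{NP}=\mathrm{RP}$. We also derive a $0.357$-approximation for real-time rebalancing itself, when trips move single bikes between arbitrary zones and the objective is the number of rides.
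\end{abstract}

\section{Introduction}

A \emph{free-floating bike-sharing system} lets its customers unlock a bike on the street and leave it wherever their ride ends. Every ride thus changes the supply seen by later customers. Some zones run empty and lose demand, while others collect bikes that nobody wants. The usual remedy is \emph{real-time rebalancing}: the operator tracks its fleet and sends vans to the zones where bikes are missing. Vans are expensive, and dispatching them is a stochastic control problem with exponentially many states.

Costa and Silvestri~\cite{CS} suggested a cheaper approach, the \emph{Bike Spreading} problem. The operator puts a batch of $L$ bikes on each of a few zones, the \emph{seeds}, and then does nothing. Customers carry the bikes along the edges of a mobility graph, much as news travels in a social network. For a spread function that rewards uniform distributions, Costa and Silvestri showed that greedily chosen seeds are within a factor $1-1/e$ of the best seeds.

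This guarantee compares seeds with other seeds. It leaves open the question behind the proposal: \emph{can seeds do the work of vans?} The model of~\cite{CS} cannot address it. There, bikes are a fluid that moves deterministically, and the flow out of a zone is proportional to its load. An operator never sees anything unexpected, and bikes never compete for customers.

In this paper we answer the question in a stochastic model. We keep the fixed mobility graph and the batches of~\cite{CS}. However, bikes are indivisible, a bike moves only when a customer rents it, and we measure the service by the rides that take place. Demand may vary arbitrarily over zones and time, provided that different time steps are independent.

Our benchmark $\RT(k,r)$ is the best expected value of a policy that starts from $k$ seeds and makes $r$ van trips. The policy sees the whole past, and each trip instantly moves up to $L$ bikes from anywhere to one zone. We show that the number of seeds needed to secure $\alpha\,\RT(k,r)$ without vans is governed by two quantities:
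\begin{equation}\label{eq:s}
\sopt=\alpha k+\frac{\alpha}{1-\alpha}\,r,
\qquad
\spoly=k\ln\frac{1}{1-\alpha}+\frac{\alpha}{1-\alpha}\,r .
\end{equation}
The first is the worst-case number of seeds that are needed. The second is the number that are needed by a polynomial-time algorithm. In both, \emph{one van trip is worth $\alpha/(1-\alpha)$ seeds}. For example, if the vans make one trip per hundred batches in the fleet, then a single placement of the same fleet obtains over $90\%$ of the rides. If they make one trip per two batches, it obtains half of the rides, and this is tight.

In detail, we prove the following.
\begin{itemize}
\item In Section~\ref{sec:model}, we define the model and show that its two main assumptions, fixed destination probabilities and independent steps, cannot be dropped.
\item In Section~\ref{sec:lower}, we show that $(1-\epsilon)\sopt$ seeds can be too few. We also show that $(1-\epsilon)\spoly$ seeds are too few for a polynomial-time algorithm, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:lower}). This holds for all fixed rational values of $\alpha$ and $r/k>0$, on instances with Poisson customers and large batches.
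\item In Section~\ref{sec:upper}, we show that $\lceil\sopt\rceil$ seeds always suffice (Theorem~\ref{thm:exist}). We give a randomized polynomial-time algorithm that needs $\lceil\spoly\rceil$ seeds, up to an additive error $\epsilon$ (Theorem~\ref{thm:alg}). It yields a $0.357$-approximation to $\RT(k,r)$ with no extra bikes or trips, when trips move single bikes between arbitrary zones and the objective is additive (Corollary~\ref{cor:dyn}).
\end{itemize}

The main idea of the upper bounds is to choose seeds \emph{backward in time}. We pretend that batches can be delivered at any step and scan the steps from last to first. We keep a delivery if it adds more than a threshold $\mu$ to the deliveries kept so far, in a city that is otherwise empty. When the scan is complete, no van trip can add more than $\mu$ to these deliveries, whatever the van has observed. Finally, we show that moving all deliveries to the beginning can only help.

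\section{Preliminaries}

\subsection{Rebalancing in bike-sharing systems}

The initial placement of bikes can be optimized exactly when rentals and returns are treated as exogenous at each station~\cite{RK,FHS}. This leaves out the effect on which Bike Spreading relies, namely that a ride supplies a bike to another zone. Works that include this effect use simulation and local search~\cite{Jian,Datner}. For rebalancing during the day, the literature offers mathematical programming~\cite{Ghosh}, structural results with approximate dynamic programming~\cite{BJLL}, and policies that are optimal in limiting regimes~\cite{JSS}.

The closest worst-case guarantees concern the steady state of the closed queueing network model~\cite{GX}. With $B$ vehicles, $n$ stations and instantaneous rides, state-independent prices achieve a fraction $B/(B+n-1)$ of the dynamic optimum~\cite{WJ,BFL}. Elmachtoub and Shi~\cite{ES} recently found the tight ratio, which is always at least $1/2$, even with travel times and redirection of vehicles. These results assume stationary demand, and their static policies steer the system at all times through prices or redirections. Our horizon is finite, demand changes with time, and the only control is the initial placement. We are not aware of an earlier bound, independent of the network and of the horizon, that compares a placement with real-time rebalancing.

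\subsection{Influence Maximization and adaptivity}

Influence Maximization asks for seeds from which information reaches many nodes. The expected spread is submodular in a wide class of models~\cite{KKT,MR}, in all of which information is copied. For conserved objects, the closest classical fact is that the stationary throughput of a closed network with concave service rates is concave in its population~\cite{SY}. Our Lemma~\ref{lem:regular} is a finite-horizon, multivariate counterpart. Its proof propagates inequalities through single events, a standard method~\cite{Koole}. The underlying intuition, that an extra particle moves more slowly in a crowded system, is familiar from second-class particles~\cite{BKS}.

When the chosen items have independent outcomes, adaptivity improves a monotone submodular objective by a factor of at most $e/(e-1)$ under a matroid constraint~\cite{AN}, and at most $2$ under any prefix-closed constraint~\cite{BSZ}. These theorems do not apply here, because batches compete for the same random customers and change each other's movements. In fact, the first bound fails in our setting: by Theorem~\ref{thm:lower}, even $k+r$ seeds may obtain only about half of $\RT(k,r)$.

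We borrow three further ideas. Selection by a fixed threshold comes from prophet inequalities and streaming algorithms~\cite{SC,BMKK}. Our lower bound uses attempts that rarely succeed, as does the tight example of~\cite{AN}. Our reduction from Set Cover iterates a partial covering algorithm, as in~\cite{Feige}.

\subsection{Submodular functions and covering}

We identify multisets with vectors of non-negative integers and compare vectors coordinatewise.

\begin{definition}
A function $f:\mathbb N^d\to\mathbb R$ is \emph{monotone} if $f(z+x)\ge f(z)$ for all $z,x\in\mathbb N^d$. It is \emph{submodular} if, for each $x\in\mathbb N^d$, the difference $f(z+x)-f(z)$ is non-increasing in $z$.
\end{definition}

Submodularity is thus meant in the sense of diminishing returns. Equivalently, all second differences are non-positive, including those along a single coordinate. The next fact underlies the greedy algorithm of~\cite{NWF}.

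\begin{lemma}\label{lem:part}
Let $f$ be submodular, let $S,S^*$ be multisets with $|S^*|=k\geq 1$, and let $0\le j\le k$. Some $S'\le S^*$ of size $j$ satisfies $f(S+S')\ge(1-\frac jk)f(S)+\frac jk f(S+S^*)$.
\end{lemma}
\begin{proof}
Add the elements of $S^*$ to $S$ one at a time, always taking the largest increment. The increments are non-increasing, so the first $j$ of them make up at least $j/k$ of their sum.
\end{proof}

\begin{theorem}[Trevisan~\cite{Trevisan}]\label{thm:cover}
There is a constant $c_0$ such that, for all sufficiently large $b$, it is NP-hard to approximate Set Cover with sets of size at most $b$ within a factor $\ln b-c_0\ln\ln b$.
\end{theorem}

\section{The Bike Spreading problem with random demand}\label{sec:model}

As in~\cite{CS}, the city is a directed graph on a set $V$ of $n$ zones. A ride that starts in $u$ ends in $w$ with probability $p_{(u,w)}$, where $\sum_w p_{(u,w)}=1$ and self-loops are allowed. We are also given a batch size $L\ge1$ and a non-empty set $D\subseteq V$ of zones where batches may be dropped.

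A \emph{state} is a pair $z=(\ell,y)\in\mathbb N^V\times\mathbb N^V$. The \emph{load} $\ell_v$ is the number of bikes in $v$, and the \emph{counter} $y_v$ is the number of rides that have started in $v$. We write $e_v$ and $e'_v$ for the unit vectors of these two coordinates.

A \emph{customer} is a pair $(u,g)$, where $u\in V$ and $g:\mathbb N\to[0,1]$ is non-decreasing and concave with $g(0)=0$. With probability $g(\ell_u)$ she rents a bike and draws a destination $w$ from $p_{(u,\cdot)}$. The state then changes by $e_w-e_u+e'_u$. Otherwise she leaves. A \emph{standard} customer has $g(x)=\min\{x,1\}$. Other choices of $g$ describe customers who are more likely to find a bike when the zone holds many.

Time consists of $\tau$ steps. In step $t$, the customers of a random list $C_t$ arrive one after another, each using fresh randomness. The lists $C_1,\dots,C_\tau$ are independent and have finite expected length. Their distributions are otherwise arbitrary.

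The outcome is scored by a \emph{spread} $\sigma(y)$ of the final counters, where $\sigma$ is monotone and submodular and $\sigma(0)=0$. The basic example is the number of rides, $\sum_v y_v$. Spatial equity is rewarded by $\sum_v\sqrt{y_v}$, or by the number of served zones $\sum_v\min\{y_v,1\}$. These two are modeled on the spreads of~\cite{CS}. The latter are functions of the final loads, and our theorems do not cover them.

\begin{definition}
A \emph{seeding} is a multiset $S$ of zones of $D$, called seeds. Its state $z_S=L\sum_{v\in S}e_v$ has $L$ bikes per seed and zero counters. We denote by $F(S)$ the expected spread when the system starts from $z_S$ and is left alone.
\end{definition}

\begin{definition}
A \emph{trip} takes at most $L$ bikes, possibly from several zones, and puts them in one zone of $D$. For an integer $k\ge1$ and a real $r\ge0$, a \emph{$(k,r)$-policy} starts from a seeding of size $k$ and may make trips before every step. Its expected total number of trips is at most $r$. Its decisions may be randomized and may depend on all that happened in earlier steps. We let $\RT(k,r)$ be the supremum of the expected spread over all $(k,r)$-policies.
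\end{definition}

All our results also hold if the budget $r$ must be respected in every run, since the policies that we construct respect it.

\paragraph*{Poisson version.}
In a \emph{Poisson instance}, $D=V$ and $\sigma$ is the number of rides. Standard customers arrive by independent Poisson processes, with a given mean for each zone and step. Our lower bounds use only such instances.

\paragraph*{Version with riding times.}
The general model also contains exponential riding times. Subdivide each edge by a new node outside $D$, whose counter is ignored by $\sigma$. If $B$ bounds the fleet sizes under comparison, give this node fictitious customers with $g(x)=\min\{x,B\}/B$ and arrival rate $\omega B$. Each bike then leaves the node at rate $\omega$.

\paragraph*{The two assumptions are needed.}
Without either one, a single trip can beat any number $s$ of seeds by an unbounded factor. Let $L=1$ and let $N$ be large.

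Suppose first that destinations may change. In step 1, $s$ customers ride from $u$ to a zone without demand. In step 2, $N$ customers ride from $u$ back to $u$. Then $s$ seeds yield at most $s$ rides, while one bike and one trip yield at least $N$.

Suppose next that steps may be dependent. Take $N$ zones with self-loops. A uniformly random zone has one customer in step 1 and $N$ customers in step 2. Then $s$ seeds yield at most $2s$ expected rides, while one bike and one trip again yield at least $N$.

\section{Theoretical analysis}

We first show that the quantities in~\eqref{eq:s} cannot be lowered, and then that they are achieved. The two subsections are independent until Corollary~\ref{cor:same}, which combines them.

\subsection{Lower bounds and hardness}\label{sec:lower}

\paragraph*{The instance.}
Both lower bounds use one Poisson instance. It has a morning part, which encodes a covering problem, and an afternoon part. The afternoon part consists of lanes that stop working at random times. A van can wait to see which lanes have stopped, while seeds must be placed blindly.

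Fix rationals $a,\rho>0$ and an integer $b\ge1$. We are given an integer $k$ and a non-empty family $\mathcal J$ of non-empty sets of size at most $b$, with union $U$. For a large integer constant $N$, let
\[
\delta=e^{-N},\qquad T=\lceil N/\delta\rceil,\qquad m=N^3,\qquad
M=m\Big\lfloor\frac{\rho k}{(N+2)^2}\Big\rfloor,\qquad Z=\frac{MT}{a}.
\]
We write $o(1)$ for terms that can be made arbitrarily small by taking first $N$ and then $k$ large, uniformly in $\mathcal J$ and in the seeding. In particular,
\begin{equation}\label{eq:scale}
MT=(1+o(1))\,\rho kN^2/\delta .
\end{equation}

The \emph{morning} takes two steps.
\begin{itemize}
\item Each set $J\in\mathcal J$ is a zone. It has $bN$ expected customers in step 1, with destinations uniform in $J$.
\item Each element of $U$ is a zone with only a self-loop. It has $Z/|U|$ expected customers in step 2.
\end{itemize}

The \emph{afternoon} takes $T$ rounds of two steps each. There are $M$ lanes, and lane $i$ is a path $v_{i,1}\to\dots\to v_{i,T+1}$ that ends in a self-loop. For each set $I$ of $m$ lanes and each round $t$, there is a \emph{hub} $h_{I,t}$.
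\begin{itemize}
\item In the first step of round $t$, each hub $h_{I,t}$ has $N^2$ expected customers, with destinations uniform in $\{v_{i,t}:i\in I\}$.
\item In the second step of round $t$, each zone $v_{i,t}$ has $N$ expected customers, who ride to $v_{i,t+1}$. It has no customer with probability $\delta$.
\end{itemize}

There are no other customers. Let $L$ be $M$ plus $N$ times the expected total number of customers of set zones and hubs. Since $m$ and $T$ are constants, the size of the instance and all its numbers are polynomial in $k$ and $|\mathcal J|$. In the analysis, we draw the destinations of all customers in advance.

\begin{lemma}\label{lem:instance}
For every $\eta>0$ there are $N$ and $k_0$ such that the following holds for all $k\ge k_0$ and all $\mathcal J$.
\begin{enumerate}
\item If at most $k$ sets of $\mathcal J$ cover $U$, then $\RT(k,\rho k)\ge(1+a-\eta)Z$.
\item From a seeding $S$ of size $s$ we can extract in polynomial time a list of $j\le s$ sets of $\mathcal J$, covering a fraction $c$ of $U$, such that
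\[
F(S)\le\Big(c+a\,\frac{s-j}{s-j+\rho k}+\eta\Big(1+\frac sk\Big)\Big)Z .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part 1.} By Markov's inequality, with probability at least $1-1/N$ the set zones and hubs have at most $L$ customers in total. In that case, each of them that receives a batch serves all its customers.

The policy seeds the sets of the cover. Each element then receives a bike with probability at least $1-e^{-N}-1/N$, and one bike serves all its customers. Hence the morning yields at least $(1-o(1))Z$ expected rides.

Call lane $i$ \emph{empty at $t$} if $v_{i,t}$ has no bike after the first $t-1$ rounds. Before round $t$, the policy lists the lanes with the empty ones first and cuts the list into groups of $m$. For each group $I$ that contains an empty lane, it brings $L$ bikes to $h_{I,t}$. It leaves one bike in $v_{i,t}$ for each non-empty lane $i$. There are enough bikes, since $M+LM/m\le kL$ for large $N$ and $k$. The policy stops making trips after $\lfloor\rho k\rfloor$ of them.

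Consider the ideal process in which the policy never stops and hubs never run out of bikes. A stocked hub sends to its lanes independent Poisson numbers of bikes with mean $1/N$. So an empty lane receives a bike with probability $q=1-e^{-1/N}\ge1/(N+1)$. A lane that holds a bike is empty at $t+1$ with probability $\delta$. The emptiness indicators of the lanes are therefore independent Markov chains.

The probability $u_t$ of being empty at $t$ satisfies $u_1=1$ and $u_{t+1}\le(1-q)u_t+\delta$. Summing over $t$ gives
\[
\sum_{t=1}^{T+1}u_t\le\frac{1+T\delta}{q}\le(N+1)(N+2).
\]
Let $\Xi$ count the pairs $(i,t)$ with $t\le T+1$ and lane $i$ empty at $t$. Then $\E[\Xi]/m\le\frac{N+1}{N+2}\rho k$, and the variance of $\Xi$ is at most $M(T+1)^2$, which is $O(k)$ for fixed $N$. By Chebyshev's inequality, $T+\Xi/m\le\rho k$ with probability $1-o(1)$.

The ideal process makes at most $T+\Xi/m$ trips. So, with probability $1-o(1)$, it coincides with the real process and $\Xi\le m\rho k$. By~\eqref{eq:scale}, $m\rho k=o(1)\,MT$. A ride leaves $v_{i,t}$ whenever lane $i$ is not empty at $t+1$. Hence the afternoon yields at least $(1-o(1))MT=(1-o(1))aZ$ expected rides.

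\emph{Part 2.} Let $j$ be the number of seeds on morning zones. We list the seeded sets and, for each seed on an element, one set containing it. Only covered elements can hold a bike, so elements yield at most $cZ$ expected rides. Set zones and hubs yield at most $s(bN+N^2)$ expected rides. It remains to bound the rides on the lanes.

Fix a lane $i$. Let $P_t$ be the number of customers of $v_{i,t}$ and $X_t$ the number of rides leaving it, with $X_0=0$. Since $P_t=0$ forces $X_t=0$, deleting the seeds placed on this lane can change $X_t$ only if some $v_{i,t_0}$ with $t_0\le t$ is seeded and $P_{t_0},\dots,P_{t-1}>0$. The change is at most $P_t$. Each such seed thus accounts for at most $\sum_{d\ge0}(1-\delta)^dN=N/\delta$ expected rides, and from now on we delete these seeds.

Let $Y_t$ be the number of customers of seeded hubs with destination $v_{i,t}$. It is a Poisson variable, say with mean $\lambda_{i,t}$. All the $P_t$ and $Y_t$ are independent, and
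\[
X_t\le\min\{P_t,\,X_{t-1}+Y_t\},\qquad \sum_{i,t}\lambda_{i,t}\le(s-j)N^2 .
\]
We write $X_t=\mathbf 1[X_t>0]+(X_t-1)^+$ and bound the two terms separately.

For the second term,
\[
(X_t-1)^+\le\mathbf 1[P_t\ge2]\,\big((X_{t-1}-1)^++Y_t\big),
\qquad \Pr[P_t\ge2]=1-(N+1)\delta .
\]
Taking expectations and summing over $t$ gives $\sum_t\E(X_t-1)^+\le\sum_t\lambda_{i,t}/((N+1)\delta)$. Over all lanes, this is at most $sN/\delta$.

For the first term, set $\lambda_{i,t}=0$ for $t\le0$. We claim that
\[
\Pr[X_t=0]\ \ge\ \sum_{d\ge0}\delta(1-\delta)^d\exp\Big(-\sum_{t-d<t'\le t}\lambda_{i,t'}\Big).
\]
A term with $d<t$ is the probability that $P_{t-d}=0$, while $P_{t'}>0$ and $Y_{t'}=0$ for $t-d<t'\le t$. The terms with $d\ge t$ add up to the probability that $P_{t'}>0$ and $Y_{t'}=0$ for $1\le t'\le t$. These events are disjoint and each implies $X_t=0$, which proves the claim.

Let $\bar\lambda=(s-j)N^2/(MT)$. The inner sum has average at most $d\bar\lambda$ over the $MT$ pairs $(i,t)$. By Jensen's inequality, the average of $\Pr[X_t=0]$ is at least
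\[
\sum_{d\ge0}\delta(1-\delta)^de^{-d\bar\lambda}
=\frac{\delta}{1-(1-\delta)e^{-\bar\lambda}}\ge\frac{\delta}{\delta+\bar\lambda}.
\]
By~\eqref{eq:scale}, the first terms therefore contribute at most
\[
MT\,\frac{\bar\lambda}{\bar\lambda+\delta}=aZ\Big(\frac{s-j}{s-j+\rho k}+o(1)\Big).
\]
The error terms above add up to $s(bN+N^2+2N/\delta)$, which is $o(1)\cdot sZ/k$ by~\eqref{eq:scale}.
\end{proof}

\paragraph*{Fewer seeds do not suffice.}
We now choose $a$ so that a seed has the same marginal value in the two parts of the instance.

\begin{theorem}\label{thm:lower}
Fix rationals $\alpha,\epsilon\in(0,1)$ and $\rho>0$, and let $r=\rho k$.
\begin{enumerate}
\item For every sufficiently large $k$, there is a Poisson instance in which every seeding $S$ of size at most $(1-\epsilon)\sopt$ has $F(S)<\alpha\,\RT(k,r)$.
\item Unless $\mathrm{NP}=\mathrm{RP}$, there is no randomized polynomial-time algorithm that, for every Poisson instance and every sufficiently large $k$, returns with probability at least $1/2$ a seeding $S$ of size at most $(1-\epsilon)\spoly$ with $F(S)\ge\alpha\,\RT(k,r)-1$. This holds even if all numbers are written in unary.
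\end{enumerate}
\end{theorem}

\begin{proof}
Let $\psi(x)=x$ for part 1 and $\psi(x)=1-e^{-x}$ for part 2. Let $\chi(x)=x/(x+\rho)$. Define $x_1,x_2$ by $\psi(x_1)=\chi(x_2)=\alpha$, and let $\bar x=x_1+x_2$. Then $\bar xk$ equals $\sopt$ or $\spoly$, respectively. Set
\[
a=\frac{\psi'(x_1)}{\chi'(x_2)},\qquad \kappa=\frac{\epsilon\,\bar x\,\psi'(x_1)}2,\qquad \eta=\frac{\kappa}{3+\bar x}.
\]
The number $a$ is $\rho/(1-\alpha)^2$ or $\rho/(1-\alpha)$, so it is rational. The concave functions $\psi$ and $\chi$ lie below their tangents at $x_1$ and $x_2$. Hence, for $x,x'\ge0$ with $x+x'\le(1-\epsilon)\bar x$,
\begin{equation}\label{eq:tangent}
\psi(x)+a\chi(x')\le\alpha(1+a)+\psi'(x_1)(x+x'-\bar x)\le\alpha(1+a)-2\kappa .
\end{equation}

Take the instance of Lemma~\ref{lem:instance}, with $k$ so large that $\eta Z\ge1$. Suppose that at most $k$ sets cover $U$, and that a seeding of size $s\le(1-\epsilon)\bar xk$ has $F(S)\ge\alpha\,\RT(k,r)-1$. The two parts of the lemma give
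\[
c+a\chi\Big(\frac{s-j}{k}\Big)+\eta(1+\bar x)\ge\alpha(1+a)-2\eta .
\]
By~\eqref{eq:tangent}, we have then found $j\le\bar xk$ sets that cover a fraction
\begin{equation}\label{eq:toogood}
c\ge\psi(j/k)+\kappa .
\end{equation}

For part 1, let $\mathcal J$ consist of $k$ distinct singletons. Then $c\le j/k$, which contradicts~\eqref{eq:toogood}.

For part 2, suppose that the algorithm exists. Consider a Set Cover instance with sets of size at most $b$ and optimum $k$. It has at most $bk$ elements. We may assume that $k$ is known, by trying all values, and that it is large, since otherwise exhaustive search applies.

While more than $k$ elements are uncovered, we restrict the sets to these elements, discard the empty ones, build the instance, and run the algorithm. We can test~\eqref{eq:toogood}, so failed runs can be repeated. A successful call selects $j\le\bar xk$ sets and multiplies the number of uncovered elements by at most
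\[
e^{-j/k}-\kappa\le e^{-j/k-\kappa}\le e^{-(1+\kappa/\bar x)j/k}.
\]
Hence there are at most $1+(\ln b)/\kappa$ successful calls. All but the last select at most $k\ln b/(1+\kappa/\bar x)$ sets in total. The last selects at most $\bar xk$ sets, and $k$ more sets cover what remains.

With high constant probability, we obtain the approximation ratio $\ln b/(1+\kappa/\bar x)+\bar x+1$. Since $\kappa$ and $\bar x$ do not depend on $b$, this beats the ratio of Theorem~\ref{thm:cover} for a large constant $b$. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\subsection{Approximation algorithms}\label{sec:upper}

We return to the general model. We first show that bikes have diminishing returns, and that it never hurts to deliver a bike early. For a function $f$ of the state, let
\[
A_vf(z)=f(z+e_v),\qquad R_vf(z)=\sum_wp_{(v,w)}\,f(z+e_w+e'_v).
\]
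So $A_v$ adds a bike parked in $v$, and $R_v$ adds a bike that has just made a ride from $v$.

We call $f\ge0$ \emph{regular} if it is monotone and submodular and $R_vf\ge A_vf$ for all $v$. A translate $f(\cdot+x)$ of a regular function, with $x\ge0$, is regular. The spread $\sigma$, viewed as a function of the state, is regular. Let $Q_tf(z)$ be the expected value of $f$ after step $t$, when this step starts in state $z$.

\begin{lemma}\label{lem:regular}
If $f$ is regular, then $Q_tf$ is regular and $A_vQ_tf\ge Q_tA_vf$ for all $v$.
\end{lemma}

\begin{proof}
We first treat a single customer $(u,g)$. With $g_i=g(\ell_u+i)$, her operator is
\[
Kf(z)=(1-g_0)f(z)+g_0R_uf(z-e_u).
\]
Here and below, terms evaluated at $z-e_u$ have coefficient $g_0$, so they are absent when $\ell_u=0$. The operator $K$ preserves inequalities between functions. It commutes with translations along every coordinate other than $\ell_u$. For that coordinate,
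\[
A_uKf=(1-g_1)A_uf+g_1R_uf,\qquad KA_uf=(1-g_0)A_uf+g_0R_uf .
\]
Setting $d_u=g_1-g_0$ and $d_v=0$ for $v\ne u$, we get
\begin{equation}\label{eq:comm}
A_vKf=KA_vf+d_v\,(R_vf-A_vf)\ \ge\ KA_vf .
\end{equation}

Apply this inequality, with $w$ in place of $v$, to $f(\cdot+e'_v)$ and average over $w$. This gives $R_vKf\ge KR_vf$. With $\phi=R_vf-A_vf\ge0$, the equality in~\eqref{eq:comm} then yields
\[
R_vKf-A_vKf\ \ge\ K\phi-d_v\phi\ \ge\ (1-g_0-d_v)\phi\ \ge\ 0 .
\]

We turn to monotonicity and submodularity. First and second differences that do not involve $\ell_u$ commute with $K$, so they keep their signs. It remains to show that $\Delta=A_uKf-Kf$ is non-negative and non-increasing in every coordinate.

Let $\beta=A_uf-f$ and $\gamma=R_uf-f$. As $f$ is regular, both functions are non-increasing and $0\le\beta\le\gamma$. By~\eqref{eq:comm}, $\Delta=K\beta+(g_1-g_0)(\gamma-\beta)$, that is,
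\[
\Delta(z)=(1-g_1)\beta(z)+g_0R_u\beta(z-e_u)+(g_1-g_0)\gamma(z).
\]
This is non-negative, and non-increasing in all coordinates other than $\ell_u$. For $\ell_u$, we use
\[
g_1R_u\beta(z)\le g_0R_u\beta(z-e_u)+(g_1-g_0)\beta(z),
\]
which holds because $\beta$ is non-increasing. Then
\begin{align*}
\Delta(z+e_u)&\le(1-g_2)\beta(z)+g_1R_u\beta(z)+(g_2-g_1)\gamma(z)\\
&\le\Delta(z)+(2g_1-g_0-g_2)\big(\beta(z)-\gamma(z)\big)\ \le\ \Delta(z),
\end{align*}
since $g$ is concave. So $Kf$ is regular.

By induction, both claims hold for the product of the operators of any fixed list of customers. The claims are linear inequalities, so they are preserved by averaging over $C_t$. The averages are finite, because a regular function grows at most linearly and each customer raises $\|z\|_1$ by at most one.
\end{proof}

Our algorithm works with fictitious deliveries of new bikes. A \emph{schedule} $H$ is a multiset of pairs $(v,t)$ with $v\in D$. Such a pair adds $L$ bikes to $v$ just before step $t$. Let $x_t$ be the total vector added before step $t$, and let $\bar H$ be the seeding obtained by forgetting the times. The expected spread from step $t$ on is
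\[
W^H_{\tau+1}=\sigma,\qquad W^H_t(z)=Q_tW^H_{t+1}(z+x_t).
\]

\begin{lemma}\label{lem:early}
The function $F$ is monotone and submodular. Every $W^H_t$ is regular, and $W^H_1(z_S)\le F(S+\bar H)$ for every seeding $S$.
\end{lemma}
\begin{proof}
Regularity follows from Lemma~\ref{lem:regular} by backward induction. The claim on $F$ follows because $F(S)=W_1^\emptyset(z_S)$. Repeated use of the inequality of Lemma~\ref{lem:regular} gives $Q_t[f(\cdot+x)](z)\le Q_tf(z+x)$ for regular $f$ and any non-negative vector $x$ of loads. Backward induction then shows $W^H_t(z)\le W_t^\emptyset(z+x_t+\dots+x_\tau)$. Take $t=1$.
\end{proof}

Define $\gain(H,v,t)=W^H_t(Le_v)-W^H_t(0)$. This is the value of one more batch in a city that has been empty until step $t$. The following procedure builds a schedule backward in time, for a threshold $\mu\ge0$.

\begin{lstlisting}
sweep($\mu,\ s$)
  $H=\emptyset$
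  for $t=\tau$ down to $1$
    while $|H|<s$ and some $v\in D$ has $\gain(H,v,t)>\mu$
      add $(v,t)$ to $H$
  return $H$
\end{lstlisting}

\begin{lemma}\label{lem:sweep}
Let $H$ be the output of the sweep.
\begin{enumerate}
\item $F(\bar H)\ge|H|\mu$.
\item If $|H|<s$, then for all $k$ and $r$ some seeding $S^*$ of size $k$ has $F(\bar H+S^*)\ge\RT(k,r)-r\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
When $(v,t)$ is added, all pairs of $H$ have time at least $t$. Nothing happens in an empty city, so $W_1^H(0)=W_t^H(0)$, and the new pair raises this value by its gain. Hence $W^H_1(0)\ge|H|\mu$ at the end, and part 1 follows from Lemma~\ref{lem:early}.

For part 2, every while loop ended because no gain exceeded $\mu$. Pairs with time less than $t$ do not affect $W_t^H$. So the final schedule has $\gain(H,v,t)\le\mu$ for all $v\in D$ and all $t$. Write $W_t=W^H_t$. By submodularity,
\begin{equation}\label{eq:cap}
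W_t(z+Le_v)\le W_t(z)+\mu\qquad\text{for every state $z$ and every $v\in D$.}
\end{equation}

Now run any $(k,r)$-policy, \emph{without} the deliveries of $H$. Suppose that it makes $r_t$ trips just before step $t$, and let $z_t$ and $z_t^+$ be its states before and after these trips. A trip to $v$ turns a state $z$ into a state that is at most $z+Le_v$. By monotonicity and~\eqref{eq:cap}, $W_t(z_t^+)\le W_t(z_t)+r_t\mu$.

Step $t$ is independent of the past, and $Q_tW_{t+1}\le W_t$ by monotonicity. Therefore
\[
\E\,W_{t+1}(z_{t+1})=\E\,Q_tW_{t+1}(z_t^+)\le\E\,W_t(z_t^+)\le\E\,W_t(z_t)+\mu\,\E\,r_t .
\]
Summing over $t$ and using Lemma~\ref{lem:early}, the expected spread of the policy is at most
\[
\E\,W_1(z_1)+r\mu\ \le\ \max_{|S^*|=k}F(\bar H+S^*)+r\mu .\qedhere
\]
\end{proof}

Each seed of the sweep thus earns at least $\mu$, and each trip at most $\mu$. It remains to share the budget between the sweep and $S^*$. We have no control over the size of $H$, but one threshold works for all sizes.

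\begin{theorem}\label{thm:exist}
Consider any instance of the model of Section~\ref{sec:model}, and let $k\ge1$, $r\ge0$ and $\alpha\in(0,1)$. For every integer $s\ge\alpha k+\frac{\alpha}{1-\alpha}r$, there is a seeding $S$ of size at most $s$ with $F(S)\ge\alpha\,\RT(k,r)$.
\end{theorem}

\begin{proof}
Let $\theta=\alpha r/(1-\alpha)$, so that $\alpha(r+\theta)=\theta$ and $s\ge\alpha k+\theta$. Run the sweep with
\[
\mu=\frac{\RT(k,r)}{(1-\alpha)k+r+\theta},
\]
and let $h=|H|$. We have
\[
\RT(k,r)-r\mu=\big((1-\alpha)k+\theta\big)\mu,\qquad
\alpha\,\RT(k,r)=\big(\alpha(1-\alpha)k+\theta\big)\mu .
\]
If $h=s$, then $\bar H$ suffices by part 1 of Lemma~\ref{lem:sweep}. Otherwise take $S^*$ from part 2. If $s-h\ge k$, then $\bar H+S^*$ suffices.

In the remaining case let $x=(s-h)/k\in(0,1)$, and note that $h\ge(\alpha-x)k+\theta$. By Lemma~\ref{lem:part}, we can add $s-h$ seeds of $S^*$ to $\bar H$ so that the resulting seeding $S$ has
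\begin{align*}
F(S)&\ge(1-x)\big((\alpha-x)k+\theta\big)\mu+x\big((1-\alpha)k+\theta\big)\mu\\
&=\big(\alpha(1-\alpha)k+(x-\alpha)^2k+\theta\big)\mu\ \ge\ \alpha\,\RT(k,r).\qedhere
\end{align*}
\end{proof}

Taking $s=k$ gives the exact worst-case price of giving up the vans and keeping the fleet.

\begin{corollary}\label{cor:same}
For rational $\rho>0$, the infimum of $\max_{|S|=k}F(S)/\RT(k,\rho k)$, over all $k$ and all instances with $\RT(k,\rho k)>0$, equals
\[
1+\frac\rho2-\sqrt{\rho+\frac{\rho^2}4}\ \ge\ 1-\sqrt\rho .
\]
\end{corollary}
\begin{proof}
This number is the root in $(0,1)$ of $\alpha+\frac{\alpha}{1-\alpha}\rho=1$, or equivalently of $(1-\alpha)^2=\alpha\rho$. Apply Theorem~\ref{thm:exist} to this root, and part 1 of Theorem~\ref{thm:lower} to any larger rational $\alpha<1$.
\end{proof}

The proof of Theorem~\ref{thm:exist} uses $S^*$ and $\RT(k,r)$, which we do not know. An efficient algorithm replaces the first with greedy choices and the second with a search over $\mu$.

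For the running time, we scale $\sigma$ so that one ride has spread at most one. We assume that the lists $C_t$ can be sampled, and $\sigma$ and the functions $g$ evaluated, in polynomial time. We are also given $\nu\ge1$ with $\E[(\sum_t|C_t|)^2]\le\nu^2$. In a Poisson instance, one plus the expected number of customers will do. Let $\xi=\epsilon/(5s)$.

\begin{lstlisting}
sweep-and-greedy($s,\ \epsilon$)
  for each multiple $\mu$ of $\xi$ in $[0,\nu]$
    $H=$ sweep($\mu,\ s$);  $S_\mu=\bar H$
    while $|S_\mu|<s$
      add to $S_\mu$ a zone $v\in D$ maximizing $F(S_\mu+\{v\})$
  return the seeding $S_\mu$ maximizing $F(S_\mu)$
\end{lstlisting}

All gains and values of $F$ are estimated by simulation, within an additive error $\xi$. The sweep accepts a pair when its estimated gain exceeds $\mu-\xi$. The algorithm is not told $k$, $r$ or $\alpha$.

\begin{theorem}\label{thm:alg}
Let $s\geq1$ and $\epsilon\in(0,1)$. The algorithm runs in time polynomial in the input size, $\tau$, $s$, $\nu$ and $1/\epsilon$. With probability at least $1-\epsilon$, it returns a seeding $S$ of size $s$ such that
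\[
F(S)\ge\alpha\,\RT(k,r)-\epsilon
\]
for all $k\ge1$, $r\ge0$ and $\alpha\in(0,1)$ with $s\ge k\ln\frac1{1-\alpha}+\frac{\alpha}{1-\alpha}r$.
\end{theorem}

\begin{proof}
The algorithm needs polynomially many estimates. Each is the expected spread of a schedule or seeding, or a difference of two such values. A spread is at most the number of customers, so its variance is at most $\nu^2$. By Chebyshev's inequality, polynomially many fresh samples per estimate make all estimates accurate with probability at least $1-\epsilon$. Assume that this happens.

Every accepted pair then has gain at least $\mu-2\xi$, and every rejected pair has gain at most $\mu$. So the proof of Lemma~\ref{lem:sweep} gives $F(\bar H)\ge|H|(\mu-2\xi)$, and part 2 of that lemma is unchanged.

Fix $k,r,\alpha$ and let $\theta=\alpha r/(1-\alpha)$. Note that $s\ge\alpha k+\theta$. Let $\mu$ be the largest multiple of $\xi$ that is at most $\RT(k,r)/(k+r+\theta)$. The algorithm tries this value, since $\RT(k,r)\le\nu$. We have
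\[
\RT(k,r)-r\mu\ge(k+\theta)\mu,\qquad
\alpha\,\RT(k,r)\le(\alpha k+\theta)\mu+s\xi .
\]
The final selection loses at most $2\xi$, so it is enough to prove
\begin{equation}\label{eq:goal}
F(S_\mu)\ge(\alpha k+\theta)\mu-2s\xi .
\end{equation}

Let $h=|H|$. If $h=s$, then~\eqref{eq:goal} is immediate. Otherwise, some $S^*$ of size $k$ has $F(\bar H+S^*)\ge(k+\theta)\mu$. For $h\le i\le s$, let $S^{(i)}$ be the seeding $S_\mu$ when it has size $i$, and let $q_i=(k+\theta)\mu-F(S^{(i)})$. Since $1+x\le e^x$,
\[
q_h\le(k+\theta-h)\mu+2h\xi\le k\mu\,e^{(\theta-h)/k}+2h\xi .
\]
By monotonicity and Lemma~\ref{lem:part}, some seed of $S^*$ raises $F(S^{(i)})$ by at least $q_i/k$. The greedy choice is within $2\xi$ of the best one, so $q_{i+1}\le(1-1/k)q_i+2\xi$. By induction,
\[
q_s\le k\mu\,e^{(\theta-s)/k}+2s\xi\le(1-\alpha)k\mu+2s\xi,
\]
which is~\eqref{eq:goal}.
\end{proof}

For $s=k$ and $r=0$, this is the ratio $1-1/e$ of~\cite{CS}, now under random and limited demand. For $s=k$ and $r>0$, the ratio is the root of $\ln\frac1{1-\alpha}+\frac{\alpha}{1-\alpha}\cdot\frac rk=1$. It cannot be improved unless $\mathrm{NP}=\mathrm{RP}$, by Theorem~\ref{thm:lower}. It tends to zero as $r/k$ grows, but for single bikes we can then spend the trips on seeding again.

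\begin{corollary}\label{cor:dyn}
Let $L=1$, $D=V$ and $\sigma(y)=\sum_vw_vy_v$ with $w_v\in[0,1]$. For any $k\geq1$, $r\geq0$ and $\epsilon\in(0,1)$, a randomized algorithm computes, with probability at least $1-\epsilon$, a $(k,r)$-policy with expected spread at least $0.357\,\RT(k,r)-\epsilon$. Its running time is polynomial in the input size, $\tau$, $k$, $\nu$ and $1/\epsilon$. The policy only resets the fleet to precomputed seedings, at no more than $\lfloor r/k\rfloor$ precomputed times.
\end{corollary}

\begin{proof}
For an interval $I$ of steps, let $F_I$ and $\RT_I$ refer to the instance restricted to $I$. Let $\epsilon'=\epsilon/(3\tau^2)$. For $\alpha=0.357$ we have $\ln\frac1{1-\alpha}+\frac\alpha{1-\alpha}<1$. So Theorem~\ref{thm:alg} gives, for each $I$, a seeding $S_I$ of size $k$ with
\[
F_I(S_I)\ge0.357\,\RT_I(k,k)-\epsilon'.
\]
We estimate each $F_I(S_I)$ within $\epsilon'$, with failure probability at most $\epsilon'$. By dynamic programming, we partition the steps into at most $\lfloor r/k\rfloor+1$ intervals so as to maximize the sum of the estimates. Our policy starts each interval $I$ from $S_I$. Every reset takes at most $k$ trips, so it never makes more than $r$ trips.

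Now take any $(k,r)$-policy, and let $\bar r_t\le r$ be the expected number of trips it has made when step $t$ begins. Group the steps by the value of $\lfloor\bar r_t/k\rfloor$. This gives at most $\lfloor r/k\rfloor+1$ intervals. Between the first and the last step of each interval $I$, the policy makes fewer than $k$ trips in expectation.

When $I$ begins, the $k$ bikes form a random seeding of size $k$, because $L=1$ and $D=V$. The earlier steps are independent of those in $I$, so they can be regarded as private randomness of the policy. Hence the policy earns at most $\RT_I(k,k)$ in expectation during $I$. As $\sigma$ is additive, summing over these intervals proves the bound. The total error is at most $3\tau\epsilon'\le\epsilon$, and the failure probability is at most $2\tau^2\epsilon'\le\epsilon$.
\end{proof}

\section{Conclusion}

With fixed destination probabilities and independent steps, a single seeding secures an $\alpha$ fraction of the value of real-time rebalancing at a cost of $\alpha/(1-\alpha)$ seeds per van trip. This rate is exact in the worst case. Requiring polynomial time does not change it, and only raises the cost per initial seed from $\alpha$ to $\ln\frac1{1-\alpha}$.

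Some questions remain. Our lower bounds use large batches, so the rate may be smaller when $L=1$ and $D=V$. We do not know whether Corollary~\ref{cor:dyn} extends to large batches when $r$ is much greater than $k$. Finally, we have run no experiments, and real cities may be far from the worst case. Part 2 of Lemma~\ref{lem:sweep} offers a way to find out, since it bounds the value of every real-time policy by that of a static problem.

\end{document}
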